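# Sharp time reversal inequalities for the stochastic optimal control problem with a power cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fokker–Planck flows with unit diffusion matrix and equal initial and terminal laws, and prove that their forward and backward drifts satisfy Burkholder's inequalities. For $1<p<\infty$, the $L^p$ norms of the two drifts differ at most by the factor $\max\{p-1,1/(p-1)\}$. A weak type $(1,1)$ inequality holds with constant $2$ whenever the backward drift exists. Both constants are optimal in every dimension. For unequal endpoint laws, the values of the stochastic optimal control problem appear as boundary terms, which extends the time symmetry of Schrödinger's problem to a sharp inequality for the cost $|u|^p$.

*Keywords:* Stochastic control; Time reversal; Fokker–Planck equation; Burkholder's inequality; Obstacle problem

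## 1. Introduction

Let $1<p<\infty$ and let $P_0$ and $P_1$ be Borel probability measures on $\mathbf R^d$. Denote by $\mathcal A$ the set of continuous semimartingales
$$X(t)=X(0)+\int_0^t\beta_X(s,X)\,ds+W_X(t)\qquad(0\le t\le1),$$
where $\beta_X$ is nonanticipating and $W_X$ is a Brownian motion in the filtration of $X$. Put
$$V_p(P_0,P_1):=\inf\Big\{E\int_0^1|\beta_X(t,X)|^p\,dt\ \Big|\ X\in\mathcal A,\ X(0)\sim P_0,\ X(1)\sim P_1\Big\}.\tag{1.1}$$

Mikami and Thieullen [18] studied such problems as a form of stochastic mechanics. Their duality theorem allows any growth exponent greater than one, while their forward–backward description of the minimizer requires exponent two. The quadratic case has another basic property: up to boundary terms, its action is the same in both directions of time. In this paper we find the sharp substitute for this symmetry when $p\ne2$.

We work with marginal distributions. Throughout, $M$ is $\mathbf R^d$ or a flat torus, and $Q:=(0,T)\times M$.

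**Definition 1.1.** A *flow* on $[0,T]\times M$ is a weakly continuous family $\{P_t\}_{0\le t\le T}$ of probability measures, together with a Borel vector field $b\in L^1(m)$, $m:=dt\,P_t(dx)$, such that
$$\partial_tm=\tfrac12\Delta m-\operatorname{div}(bm)\tag{1.2}$$
in the sense of distributions on $Q$. It is *closed* if $P_0=P_T$. We write $\|\cdot\|_p$ for the norm of $L^p(m)$.

The following known result shows that $V_p(P_0,P_1)$ is the infimum of $\|b\|_p^p$ over all flows from $P_0$ to $P_1$ on $[0,1]\times\mathbf R^d$.

**Proposition 1.1** ([21, Theorem 2.5]; see also [16, 17]). *Every flow on $[0,1]\times\mathbf R^d$ is the marginal flow of some $X\in\mathcal A$ with $\beta_X(t,X)=b(t,X(t))$. Conversely, every $X\in\mathcal A$ with $E\int_0^1|\beta_X|\,dt<\infty$ defines a flow by $b(t,X(t)):=E[\beta_X(t,X)\mid X(t)]$, and $\|b\|_p^p\le E\int_0^1|\beta_X|^p\,dt$.*

For every flow, $m$ has a density $\rho$ (see Lemma 3.1). We say that the *backward drift exists* if the spatial gradient $\nabla\rho$ belongs to $L^1(Q)$. Following Nelson [19], we then put
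$$b_*:=b-\frac{\nabla\rho}{\rho}\in L^1(m).\tag{1.3}$$
By (1.2), $\{P_{T-t}\}$ is a flow with drift $-b_*(T-t,\cdot)$ and backward drift $-b(T-t,\cdot)$. We call it the *reversed flow*. For Markov processes of finite energy it corresponds to reversing the paths (see [10, 12]). Our results concern flows, and we make no assertion about pathwise reversal when $p<2$.

Under suitable integrability assumptions, differentiation of the entropy $S(\rho\,dx):=\int\rho\log\rho\,dx$ gives
$$\|b_*\|_2^2-\|b\|_2^2=2S(P_0)-2S(P_T).\tag{1.4}$$
When $T=1$, this implies the time symmetry of Schrödinger's problem:
$$\|b_*\|_2^2+V_2(P_0,P_1)=\|b\|_2^2+V_2(P_1,P_0).\tag{1.5}$$
The same computation underlies the $L^2$ estimates for logarithmic gradients in [4, 5]. It is specific to exponent two. Bogachev, Popova and Shaposhnikov [3] ask whether there are $L^p$ analogues in the stationary case, and show that there is none for $p=1$.

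Put
$$K_p:=\max\Big\{p-1,\frac1{p-1}\Big\}.$$
We prove that, whenever the right hand side is finite,
$$\|b_*\|_p^p+V_p(P_0,P_1)\le K_p^p\,\big\{\|b\|_p^p+V_p(P_1,P_0)\big\},\tag{1.6}$$
and that $K_p$ cannot be decreased in any dimension. No regularity of $b$ or $\rho$ is assumed. Since $K_2=1$, applying (1.6) to a flow and to its reversal recovers (1.5).

The number $K_p$ is Burkholder's constant for martingale transforms [8]. Here, however, the map $b\mapsto b_*$ is nonlinear, and the measure in the norms depends on $b$. The linearization of our inequality at a constant density already contains the bound that Iwaniec [15] conjectured for the Beurling–Ahlfors transform (see Remark 2.1).

We explain the method and its sources. Ouyang, Spector and Stockdale [20] replaced the Calderón–Zygmund decomposition by an obstacle problem, and obtained a dimension-free weak type bound for the Riesz transform. Bañuelos, Hormozi and Volberg [2] combined variational problems with Bellman functions to obtain sharp constants. We use both ideas. The $L^1$ estimate in Lemma 3.2 is of the kind introduced by Brezis and Strauss [6]. The special functions are Burkholder's [7–9], and the integral identities relating them can be found in [1].

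Our new ingredient is a nonlinear decomposition which preserves the class of probability flows. It is obtained by solving, for a vector field $U$,
$$\partial_tU-\tfrac12\Delta U=b\rho-c\,(\rho+\operatorname{div}U),\qquad |c|\le\lambda,\qquad c\cdot U=\lambda|U|.\tag{1.7}$$
Then $\rho+\operatorname{div}U$ is the density of a diffusion with the bounded drift $c$, and it equals $\rho$ almost everywhere on $\{U=0\}$.

Section 2 contains the statements. We collect the lemmas in Section 3 and complete the proofs in Section 4. The Appendix contains the elementary facts about Burkholder's functions.

## 2. Time reversal theorem and applications

We first state the decomposition.

**Proposition 2.1.** *Let a flow on $[0,T]\times M$ and $\lambda>0$ be given. There exist a flow with the same initial law, with density $\tilde\rho$ and drift $c$, and a Borel set $\Omega\subset Q$, such that the following hold.*

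(i) *Almost everywhere, $|c|\le\lambda$ on $Q$, $|c|=\lambda$ on $\Omega$, and $\tilde\rho=\rho$ on $Q\setminus\Omega$.*

(ii) $\displaystyle\lambda\int_\Omega\tilde\rho=\lambda\int_\Omega\rho\le\int_\Omega|b|\rho.$

(iii) *If $M$ is a torus, and $\rho>0$ and $b$ are smooth on $[0,T]\times M$, then also $c=b$ and $\nabla\tilde\rho=\nabla\rho$ a.e. on $Q\setminus\Omega$.*

For $\lambda>0$ and $x,y\in\mathbf R^d$, put
$$\Psi_\lambda(x,y):=\begin{cases}|y|^2-|x|^2&(|x|+|y|<\lambda),\\ \lambda^2-2\lambda|x|&(|x|+|y|\ge\lambda).\end{cases}\tag{2.1}$$
Our main theorem concerns closed flows.

**Theorem 2.1** (Time Reversal Theorem). *Consider a closed flow on $[0,T]\times M$.*

(i) *If $1<p<\infty$ and $\|b\|_p<\infty$, then $b_*$ exists and*
$$K_p^{-1}\|b\|_p\le\|b_*\|_p\le K_p\|b\|_p.\tag{2.2}$$

(ii) *If $b_*$ exists, then for every $\lambda>0$,*
$$\int\Psi_\lambda(b,b_*)\,dm\le0,\tag{2.3}$$
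*and consequently*
$$\lambda\,m\{|b|+|b_*|\ge\lambda\}\le2\|b\|_1.\tag{2.4}$$

(iii) *If $|b|\le1$, then for $0<\alpha<1$,*
$$\frac1T\int e^{\alpha|b_*|}\,dm\le e^{-\alpha}\,\frac{1+\alpha}{1-\alpha}.\tag{2.5}$$

Next we allow arbitrary endpoints. Let $\mathcal T(P_0,P_1)$ be the infimum of $E|Y-Y'|$ over $Y\sim P_0$ and $Y'\sim P_1$.

**Theorem 2.2.** *Consider a flow on $[0,1]\times\mathbf R^d$.*

(i) *Suppose that $1<p<\infty$ and $\|b\|_p<\infty$. Then $b_*$ exists and belongs to $L^p(m)$ if and only if $V_p(P_1,P_0)<\infty$. This is always the case if $p<2$. When it is the case, (1.6) holds.*

(ii) *If $b_*$ exists, then for every $\lambda>0$,*
$$\lambda\,m\{|b|+|b_*|\ge\lambda\}\le2\big\{\|b\|_1+\mathcal T(P_0,P_1)\big\}.\tag{2.6}$$

**Theorem 2.3.** *For every $d\ge1$ and $1<p<\infty$, the constant $K_p$ in (1.6) and (2.2), and the constant $2$ in (2.4) and (2.6), are optimal on $\mathbf R^d$. They remain optimal among closed flows with smooth positive density and smooth bounded drift.*

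As a first application we consider the problem in which all marginals are prescribed. For a weakly continuous family $\{P_t\}_{0\le t\le1}$ on $\mathbf R^d$, with $m=dt\,P_t(dx)$, define:

- $\mathbf V_p$, the infimum in (1.1) under the constraints $X(t)\sim P_t$ for all $t$;
- $\mathbf C_p$, the infimum of $\|v\|_p$ over the solutions $v$ of $\partial_tm+\operatorname{div}(vm)=0$;
- $\mathbf O_p:=\|\nabla\rho/(2\rho)\|_p$ if $m$ has a density $\rho$ with $\nabla\rho\in L^1(Q)$, and $\mathbf O_p:=\infty$ otherwise.

The last two quantities measure the current and osmotic velocities. Neither depends on the direction of time.

**Corollary 2.1.** *For $1<p<\infty$,*
$$\mathbf V_p^{1/p}\le\mathbf C_p+\mathbf O_p\le(K_p+1)\big\{\mathbf V_p+V_p(P_1,P_0)\big\}^{1/p}.\tag{2.7}$$
*If $p<2$ or $V_p(P_1,P_0)<\infty$, then $\mathbf V_p$ is finite if and only if $\mathbf C_p$ and $\mathbf O_p$ are finite.*

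The second application concerns the stationary equation of [3].

**Corollary 2.2.** *Let $\mu$ be a probability measure on $\mathbf R^d$ such that $\Delta\mu=\operatorname{div}(\beta\mu)$, where $\beta\in L^1(\mu)$. Then $\mu$ has a density $\rho$. If $\beta\in L^p(\mu)$, $1<p<\infty$, then $\rho\in W^{1,1}(\mathbf R^d)$ and*
$$\Big\|\beta-2\frac{\nabla\rho}\rho\Big\|_{L^p(\mu)}\le K_p\|\beta\|_{L^p(\mu)},\qquad \Big\|\frac{\nabla\rho}\rho\Big\|_{L^p(\mu)}\le\frac{K_p+1}2\|\beta\|_{L^p(\mu)}.$$
*Whenever $\rho\in W^{1,1}(\mathbf R^d)$,*
$$\lambda\,\mu\{|\nabla\rho|\ge\lambda\rho\}\le\|\beta\|_{L^1(\mu)}\qquad(\lambda>0).\tag{2.8}$$

Thus the inequality $\int|\nabla\rho|\le\int|\beta|\rho$, which by [3] fails even up to a constant, holds in weak form with constant one.

**Remark 2.1.** Let $f$ be a smooth vector field on $\mathbf R^d/\mathbf Z^d$, and let $\Pi$ be the orthogonal projection onto gradients. Take $r$ of mean zero with $\nabla r=2\Pi f$. For small $\varepsilon$, the pair $\rho=1+\varepsilon r$, $b=\varepsilon f/\rho$ is a stationary flow, and $b_*=\varepsilon(f-2\Pi f)/\rho$. Letting $\varepsilon\to0$ in (2.2) gives
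$$\|(I-2\Pi)f\|_{L^p}\le K_p\|f\|_{L^p}.$$
For $d=2$ and $f$ of mean zero, $2\Pi-I$ is the periodic Beurling–Ahlfors transform up to complex conjugation. The last display is then the periodic form of the inequality conjectured in [15]. We claim no priority for this linear statement, which needs only a vector-valued version of the usual obstacle problem.

## 3. Lemmas

Let $g_t$ be the heat kernel of $\frac12\Delta$ on $M$, and put
$$Gh(t):=\int_0^tg_{t-s}*h(s)\,ds.$$
We have $\|g_t\|_{L^1}=1$ and $\|\nabla g_t\|_{L^1}\le(d/t)^{1/2}$. Hence $G$ and $\nabla G$ are space-time convolutions with kernels in $L^1(Q)$, and they map finite measures boundedly into $L^1(Q)$. By the Kolmogorov–Riesz theorem, they map bounded sets to relatively compact subsets of $L^1((0,T)\times B)$ for every compact $B\subset M$.

Fix $\lambda>0$ and put
$$\mathcal B:=\{c\in L^\infty(Q;\mathbf R^d):|c|\le\lambda\text{ a.e.}\}.$$
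This set is convex, and it is compact and metrizable in the weak-$*$ topology.

**Lemma 3.1.** (i) *Every flow has a density $\rho\in L^1(Q)$, and*
$$\rho=g_t*P_0-\operatorname{div}G(b\rho).\tag{3.1}$$

(ii) *Given $P_0$ and $c\in\mathcal B$, there is a flow with initial law $P_0$ and drift $c$. Its density $\rho^c$ is the only solution in $L^1(Q)$ of (3.1) with $b=c$. The map $c\mapsto\rho^c$ is continuous from $\mathcal B$ to $L^1(Q)$.*

*Proof.* Since $b\in L^1(m)$, a cutoff argument allows us to test (1.2) on $[0,t]$ with $g_{t-s}*f$, for $f\in C_c^\infty(M)$. This gives $m=g_t*P_0-\operatorname{div}G(bm)$, which proves (i).

Existence in (ii) follows from Girsanov's theorem. In the norm $\int_0^Te^{-\kappa t}\|r(t)\|_{L^1}dt$, the operator $r\mapsto\operatorname{div}G(cr)$ has norm at most $\lambda(\pi d/\kappa)^{1/2}$. Taking $\kappa$ large proves uniqueness.

The diffusion with drift $c$ stays within distance $\lambda T$ of a Brownian motion with initial law $P_0$. Thus $\{\rho^c\}_{c\in\mathcal B}$ is tight, and by (3.1) it is relatively compact in $L^1(Q)$. Suppose that $c_n\to c$ in $\mathcal B$ and that $\rho^{c_n}\to r$ in $L^1(Q)$ along a subsequence. Then $c_n\rho^{c_n}\to cr$ weakly in $L^1(Q)$ along this subsequence. Hence $r$ solves (3.1) with $b=c$, and $r=\rho^c$. $\square$

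**Lemma 3.2.** *If $h\in L^1(Q;\mathbf R^d)$ and $U=Gh$, then*
$$\int_{\{U\ne0\}}h\cdot\frac U{|U|}\ge0.\tag{3.2}$$

*Proof.* Put $j_\varepsilon(z):=(\varepsilon^2+|z|^2)^{1/2}-\varepsilon$. This function is nonnegative and convex. If $h\in C_c^\infty(Q;\mathbf R^d)$, then $\partial_tU-\frac12\Delta U=h$ and $U(0)=0$. Integration by parts gives
$$\int_Qh\cdot Dj_\varepsilon(U)=\int_Mj_\varepsilon(U(T))+\frac12\sum_{i=1}^d\int_Q\partial_iU\cdot D^2j_\varepsilon(U)\,\partial_iU\ge0.$$
Since $Dj_\varepsilon$ is bounded and continuous and $G$ is bounded on $L^1(Q)$, the left hand side is nonnegative for every $h\in L^1(Q;\mathbf R^d)$. Let $\varepsilon\to0$ and use dominated convergence. $\square$

The next lemma is the form of (1.4) that we need. It is important that the constant does not depend on $T$.

**Lemma 3.3.** *Suppose that $M$ is a torus and that $P_0$ has a smooth density $\rho_0$. Then $\rho^c\in L^2(0,T;H^1(M))$ for $c\in\mathcal B$, and*
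$$\int_Q\Big\{\Big|c-\frac{\nabla\rho^c}{\rho^c+\varepsilon}\Big|^2-|c|^2\Big\}\rho^c\le C_0\qquad(0<\varepsilon\le1),\tag{3.3}$$
*where $C_0$ depends only on $\rho_0$ and $M$.*

*Proof.* The equation $\partial_tr=\frac12\Delta r-\operatorname{div}(cr)$, $r(0)=\rho_0$, has a solution in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$ by the energy method (see [11, Section 7.1]). This solution satisfies (3.1) with $b=c$, so $r=\rho^c\ge0$.

Put $\eta(s):=(s+\varepsilon)\log(s+\varepsilon)$. Its second derivative is bounded on $[0,\infty)$, so the chain rule gives
$$\int_Q\frac{|\nabla r|^2-2r\,c\cdot\nabla r}{r+\varepsilon}=2\int_M\eta(\rho_0)-2\int_M\eta(r(T))\le2\int_M(\rho_0+1)^2+\frac{2|M|}e=:C_0.$$
The integrand in (3.3) is at most the integrand on the left, because $r/(r+\varepsilon)\le1$. $\square$

We call a closed flow on a torus *regular* if $\rho>0$ and $b$ extend to smooth functions on $\mathbf R\times M$ which are $T$-periodic in time.

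**Lemma 3.4.** *For any closed flow on $[0,T]\times M$, there are regular flows $(\rho_n,b_n)$ on tori $M_n$ with the following properties. If $M$ is a torus, then $M_n=M$. Otherwise $M_n=\mathbf R^d/n\mathbf Z^d$, and functions on $M_n$ are identified with functions on $[-n/2,n/2)^d$, extended by zero.*

(i) $\|b_n\|_{L^p(\rho_n)}\le\|b\|_p$ *for* $1\le p\le\infty$.

(ii) $\rho_n\to\rho$ *and* $b_n\rho_n\to b\rho$ *in* $L^1(Q)$.

(iii) *If $b_*$ exists, then $(b_n)_*\rho_n\to b_*\rho$ in $L^1(Q)$.*

*Proof.* Extend the flow periodically in time. Since $P_0=P_T$, (1.2) holds on $\mathbf R\times M$. Let $k_n$ be the Gaussian kernel of variance $1/n$ in $(t,x)$. Let $J_n$ be convolution with $k_n$, followed, if $M=\mathbf R^d$, by summation over the translates by $n\mathbf Z^d$. Put
$$\rho_n:=J_n\rho,\qquad b_n:=J_n(b\rho)/\rho_n.$$
The operator $J_n$ has a smooth positive kernel, preserves mass and commutes with derivatives. Hence these are regular flows, and Jensen's inequality gives (i).

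For $f\in L^1(Q)$ we have $k_n*f\to f$ in $L^1(Q)$. If $M=\mathbf R^d$, then also
$$\|J_nf-k_n*f\|_{L^1(Q)}\le2\int_0^T\!\!\int_{x\notin[-n/2,n/2)^d}|k_n*f|\to0.$$
Taking $f=\rho$, $b\rho$ and $b\rho-\nabla\rho$ proves (ii) and (iii). $\square$

The following lemma will be used to close a flow.

**Lemma 3.5.** *Let $1\le p<2$ and $\tau>0$, and let $Y,Y'$ be random vectors in $\mathbf R^d$ with $E|Y-Y'|^p<\infty$. There is a flow on $[0,\tau]\times\mathbf R^d$ from the law of $Y$ to the law of $Y'$ such that $b_*$ exists, $\|b\|_p<\infty$, and*
$$\|b\|_1\le E|Y-Y'|+2\sqrt{d\tau}.$$

*Proof.* Let $N$ be a standard Gaussian vector independent of $(Y,Y')$, and put
$$\sigma(t):=\Big(\frac{t(\tau-t)}\tau\Big)^{1/2},\qquad Z_t:=Y+\frac t\tau(Y'-Y)+\sigma(t)N.$$
Gaussian integration by parts gives $E[N\cdot\nabla f(Z_t)]=\sigma(t)E[\Delta f(Z_t)]$ for $f\in C_c^\infty$. Hence the laws of $Z_t$ form a flow with
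$$b(t,Z_t)=E\Big[\frac{Y'-Y}\tau+\Big(\sigma'(t)-\frac1{2\sigma(t)}\Big)N\ \Big|\ Z_t\Big].$$
The bounds follow from $|\sigma'-1/(2\sigma)|=t/(\tau\sigma)\le(\tau-t)^{-1/2}$. Finally, $\|\nabla\rho(t)\|_{L^1}\le\sqrt d/\sigma(t)$, which is integrable in $t$. $\square$

The last lemma serves to prove optimality. It is a parabolic version of the familiar realization of martingale transforms by fast oscillations (compare [13]). For $\psi\in C_c^\infty((0,1)^2)$, put
$$\mathcal D\psi:=\big(\psi_t-\tfrac12\psi_{xx},\ \psi_t+\tfrac12\psi_{xx}\big).$$
For $1\le p<\infty$, let $\mathcal L_p$ be the closure, in the Wasserstein distance of order $p$, of the laws of these functions under Lebesgue measure on $(0,1)^2$.

**Lemma 3.6.** *Let $\xi_1,\dots,\xi_N\in L^p$ be real martingale differences with $E\xi_1=0$, and let $\varepsilon_1,\dots,\varepsilon_N\in\{-1,1\}$. Then the law of $(\sum_k\xi_k,\sum_k\varepsilon_k\xi_k)$ belongs to $\mathcal L_p$.*

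*Proof.* We use induction, starting from $\psi=0$. Let $Z$ be the pair of sums of the first $k$ terms, and suppose that its law is in $\mathcal L_p$. The next pair has the law of
$$Z+\theta(Z,R)\,(1,\varepsilon_{k+1}),\tag{3.4}$$
where $R$ is uniform on $\mathbf R/\mathbf Z$ and independent of $Z$, and $\theta$ is a Borel function with $\int\theta(z,r)\,dr=0$.

Approximating $\theta$ in $L^p$ and subtracting its mean in $r$, we may assume that $\theta\in C_c^\infty(\mathbf R^2\times\mathbf R/\mathbf Z)$. The law of (3.4) then depends continuously on that of $Z$. We may therefore also assume that $Z=\mathcal D\psi$.

Take $\chi\in C_c^\infty((0,1)^2;[0,1])$. Since $\theta$ has mean zero, there are smooth functions $H_\pm(z,r)$, periodic in $r$, with $\partial_rH_+=\theta$ and $\partial_r^2H_-=-2\theta$. Put
$$\psi_n:=\begin{cases}\psi+n^{-1}\chi\,H_+(\mathcal D\psi,nt)&(\varepsilon_{k+1}=1),\\ \psi+n^{-2}\chi\,H_-(\mathcal D\psi,nx)&(\varepsilon_{k+1}=-1).\end{cases}$$
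With $r_n=nt$ in the first case and $r_n=nx$ in the second,
$$\mathcal D\psi_n=\mathcal D\psi+\chi\,\theta(\mathcal D\psi,r_n)\,(1,\varepsilon_{k+1})+O(1/n)$$
uniformly. As $n\to\infty$, the triple $(t,x,r_n\bmod1)$ converges in law to $(t,x,R)$, with $R$ independent of $(t,x)$. All these functions are uniformly bounded. Letting $n\to\infty$ and then $\chi\uparrow1$ completes the induction. $\square$

## 4. Proofs of the results

**Proof of Proposition 2.1.** For $c\in\mathcal B$, put
$$U^c:=G(b\rho-c\rho^c).$$
By (3.1),
$$\rho^c=\rho+\operatorname{div}U^c.\tag{4.1}$$
If $c_n\to c$ in $\mathcal B$, then $c_n\rho^{c_n}\to c\rho^c$ weakly in $L^1(Q)$ by Lemma 3.1. The compactness property of $G$ then implies
$$U^{c_n}\to U^c\quad\text{in }L^1((0,T)\times B)\text{ for every compact }B\subset M.\tag{4.2}$$

Define
$$\Gamma(c):=\{c'\in\mathcal B:\ c'\cdot U^c=\lambda|U^c|\text{ a.e.}\}.$$
This set is nonempty and convex. We show that $\Gamma$ has a closed graph. Suppose that $c_n\to c$, $c_n'\to c'$ and $c_n'\in\Gamma(c_n)$. By (4.2),
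$$\int_{(0,T)\times B}\big(\lambda|U^c|-c'\cdot U^c\big)=0$$
for every compact $B$. The integrand is nonnegative, so $c'\in\Gamma(c)$.

By the Kakutani–Fan–Glicksberg theorem [14], a set-valued self-map of a nonempty compact convex subset of a locally convex space has a fixed point if its graph is closed and its values are nonempty and convex. Take $c\in\Gamma(c)$, and put
$$U:=U^c,\qquad\tilde\rho:=\rho^c,\qquad\Omega:=\{U\ne0\}.$$

On $\Omega$ we have $c=\lambda U/|U|$ a.e. For almost every $t$, $U(t)\in W^{1,1}(M)$. The gradient of a Sobolev function vanishes a.e. on its zero set, so $\nabla U=0$ a.e. on $Q\setminus\Omega$. Together with (4.1), this proves (i).

Both $\rho$ and $\tilde\rho$ have integral $T$, and hence $\int_\Omega\rho=\int_\Omega\tilde\rho$. Lemma 3.2 gives
$$0\le\int_\Omega(b\rho-c\tilde\rho)\cdot\frac U{|U|}\le\int_\Omega|b|\rho-\lambda\int_\Omega\tilde\rho,$$
which proves (ii).

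Under the assumptions of (iii), $b\rho-c\tilde\rho\in L^2(Q)$ by Lemma 3.3. Therefore $U\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$, and
$$\partial_tU-\tfrac12\Delta U=b\rho-c\tilde\rho,\qquad\nabla\tilde\rho-\nabla\rho=\nabla\operatorname{div}U\quad\text{a.e.}\tag{4.3}$$
Apply the same property of Sobolev functions to $U\in H^1(Q)$, and then to $\nabla U(t)\in H^1(M)$. It shows that $\partial_tU$ and $\nabla^2U$ vanish a.e. on $Q\setminus\Omega$. Since $\tilde\rho=\rho>0$ there, (4.3) implies (iii). $\square$

**Proof of Theorem 2.1.** We first prove (2.3) for a regular flow. Extend the flow periodically, and apply Proposition 2.1 on $Q_n:=(0,nT)\times M$.

By (A.1) in the Appendix and Proposition 2.1(ii),
$$\int_\Omega\Psi_\lambda(b,b_*)\rho\le\lambda^2\int_\Omega\rho-2\lambda\int_\Omega|b|\rho\le-\lambda^2\int_\Omega\tilde\rho.\tag{4.4}$$
On $Q_n\setminus\Omega$ we have $|b|=|c|\le\lambda$. Thus (A.2) gives
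$$\int_{Q_n\setminus\Omega}\Psi_\lambda(b,b_*)\rho\le\int_{Q_n\setminus\Omega}(|b_*|^2-|b|^2)\rho.\tag{4.5}$$

Now apply Lemma 3.3 to $\tilde\rho$. On $\Omega$, the integrand of (3.3) is at least $-\lambda^2\tilde\rho$. Outside $\Omega$, by Proposition 2.1(iii), it equals
$$\Big\{\Big|b-\frac{\nabla\rho}{\rho+\varepsilon}\Big|^2-|b|^2\Big\}\rho.$$
Since $\rho$ is smooth and positive, we can let $\varepsilon\to0$ and obtain
$$-\lambda^2\int_\Omega\tilde\rho+\int_{Q_n\setminus\Omega}(|b_*|^2-|b|^2)\rho\le C_0.\tag{4.6}$$
From (4.4)–(4.6) and periodicity,
$$n\int_Q\Psi_\lambda(b,b_*)\rho\le C_0.$$
The constant $C_0$ is independent of $n$, so (2.3) follows.

Next we deduce the upper bound in (2.2), still for a regular flow. For such a flow,
$$\frac d{dt}\int_M\rho\log\rho=\int_M\Big(b\cdot\nabla\rho-\frac{|\nabla\rho|^2}{2\rho}\Big)=\frac12\int_M(|b|^2-|b_*|^2)\rho.$$
Integration over a period gives
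$$\|b_*\|_2=\|b\|_2,\tag{4.7}$$
which settles the case $p=2$. Put
$$\Theta_\lambda(x,y):=|y|^2-|x|^2+\Psi_\lambda(y,x).\tag{4.8}$$
Applying (2.3) to the reversed flow and using (4.7), we find
$$\int\Theta_\lambda(b,b_*)\,dm\le0\qquad(\lambda>0).\tag{4.9}$$

If $1<p<2$, integrate (2.3) against $\lambda^{p-3}d\lambda$. If $p>2$, do the same with (4.9). By (A.4) and (A.5), in both cases
$$\int(|b_*|-K_p|b|)\,(|b|+|b_*|)^{p-1}\,dm\le0.$$
Now (A.6) yields $\|b_*\|_p\le K_p\|b\|_p$.

Suppose in addition that $|b|\le1$. Integrate (4.9) against $e^{\alpha\lambda}d\lambda$ and use (A.7). This gives
$$\frac{2(1-\alpha)e^\alpha}{\alpha^3}\int e^{\alpha|b_*|}\,dm\le\int\Big(\frac{|b_*|^2-1}\alpha+\frac{2|b_*|}{\alpha^2}+\frac2{\alpha^3}\Big)dm.$$
By (4.7), $\|b_*\|_2^2\le T$ and $\|b_*\|_1\le T$. The right hand side is therefore at most $2T(1+\alpha)/\alpha^3$, which proves (2.5) for regular flows.

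We turn to a general closed flow, and take $(\rho_n,b_n)$ from Lemma 3.4. Suppose that $\|b\|_p<\infty$, and let $q:=p/(p-1)$. For $\varphi\in C_c^\infty(Q;\mathbf R^d)$ and large $n$,
$$\Big|\int(\varphi\cdot b_n+\operatorname{div}\varphi)\rho_n\Big|=\Big|\int\varphi\cdot(b_n)_*\,\rho_n\Big|\le K_p\|b\|_p\Big(\int|\varphi|^q\rho_n\Big)^{1/q}.$$
Passing to the limit,
$$\Big|\int(\varphi\cdot b+\operatorname{div}\varphi)\,dm\Big|\le K_p\|b\|_p\|\varphi\|_q.$$
This functional of $\varphi$ is thus represented by some $w\in L^p(m)$ with $\|w\|_p\le K_p\|b\|_p$. It follows that $\nabla\rho=(b-w)\rho\in L^1(Q)$. Hence $b_*$ exists and equals $w$. Applying the upper bound to the reversed flow gives the lower bound, and (i) is proved.

Suppose that $b_*$ exists. Along a subsequence, the convergences in Lemma 3.4(ii), (iii) hold almost everywhere. The function $\Psi_\lambda$ is continuous, and by (A.3),
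$$|\Psi_\lambda(b_n,(b_n)_*)|\,\rho_n\le2\lambda\,(|b_n|+|(b_n)_*|)\,\rho_n.$$
The right hand side converges in $L^1(Q)$, and tends to zero a.e. on $\{\rho=0\}$. The generalized dominated convergence theorem gives (2.3). The first inequality in (A.3) then gives (2.4).

Finally, if $|b|\le1$, then $b_*$ exists by (i), and $|b_n|\le1$. So (2.5) follows from Fatou's lemma. $\square$

**Proof of Theorem 2.2.** If $b_*\in L^p(m)$, then Proposition 1.1, applied to the reversed flow, gives $V_p(P_1,P_0)\le\|b_*\|_p^p<\infty$.

Conversely, suppose that $V_p(P_1,P_0)<\infty$. Take any flow on $[0,1]$ from $P_1$ to $P_0$ whose drift $b'$ has finite $L^p$ norm. The given flow followed by this one is a closed flow on $[0,2]$. By Theorem 2.1(i), both backward drifts exist, and
$$\|b_*\|_p^p+\|b'_*\|_p^p\le K_p^p\big(\|b\|_p^p+\|b'\|_p^p\big),$$
where each norm is taken along its own flow. The reversal of the second flow goes from $P_0$ to $P_1$, so $\|b'_*\|_p^p\ge V_p(P_0,P_1)$. Taking the infimum over the second flow proves (1.6).

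Let $X$ be the process associated with the given flow by Proposition 1.1. Then $E|X(1)-X(0)|^p<\infty$. If $p<2$, Lemma 3.5 with $Y=X(1)$, $Y'=X(0)$ and $\tau=1$ shows that $V_p(P_1,P_0)<\infty$. This completes the proof of (i).

For (ii), take any $Y\sim P_1$ and $Y'\sim P_0$ with $E|Y-Y'|<\infty$, and append the flow of Lemma 3.5. The resulting closed flow has a backward drift. By (2.4),
$$\lambda\,m\{|b|+|b_*|\ge\lambda\}\le2\big(\|b\|_1+E|Y-Y'|+2\sqrt{d\tau}\big).$$
Let $\tau\to0$ and take the infimum over $(Y,Y')$. $\square$

**Proof of Theorem 2.3.** Let $\gamma$ be the probability density on $\mathbf R^d$ proportional to $\exp(-(1+|x|^2)^{1/2})$, and put $P:=\gamma\,dx$. The first and second derivatives of $\gamma$ are $O(\gamma)$. In particular, the constant flow $P$ has the bounded drift $\nabla\gamma/(2\gamma)$, so $V_p(P,P)<\infty$.

Take $\psi\in C_c^\infty((0,1)^2)$ and extend it periodically to $\mathbf R^2$. For small $a>0$ and large integers $n$, put
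$$w:=\frac an\,\gamma(x)\,\psi(n^2t,nx_1),\qquad\rho:=\gamma-\partial_1w,\qquad b:=\frac{(\partial_tw)e_1+\frac12\nabla\rho}\rho.$$
Then $\rho=\gamma\,(1-a\psi_x+O(1/n))$ is positive and has mass one at each time, and (1.2) holds. We obtain a closed flow on $[0,1]$ with $P_0=P_1=P$. Uniformly in $(t,x)$,
$$\frac b{na}=\frac{\psi_t-\frac12\psi_{xx}}{1-a\psi_x}\,e_1+O(1/n),\qquad\frac{b_*}{na}=\frac{\psi_t+\frac12\psi_{xx}}{1-a\psi_x}\,e_1+O(1/n),$$
where the derivatives of $\psi$ are evaluated at $(n^2t,nx_1)$.

Let $n\to\infty$ and then $a\to0$, and identify $\mathbf Re_1$ with $\mathbf R$. The law of $(b,b_*)/(na)$ under $m$ converges to that of $\mathcal D\psi$ in every Wasserstein distance of finite order. Hence every law in $\mathcal L_p$ can be approximated by laws of $(b,b_*)/(na)$, with $na$ arbitrarily large.

By Burkholder's theorem [8], $K_p$ is the least constant $K$ for which
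$$\Big\|\sum_k\varepsilon_k\xi_k\Big\|_{L^p}\le K\Big\|\sum_k\xi_k\Big\|_{L^p}$$
for all finite sequences of real martingale differences and all signs. Multiplying a sequence by one independent random sign, we may assume that $E\xi_1=0$. Lemma 3.6 therefore gives closed flows from $P$ to $P$ with
$$\|b\|_p\to\infty,\qquad\|b_*\|_p/\|b\|_p\to K_p.$$
Since $V_p(P,P)$ is fixed and finite, $K_p$ is optimal in both (2.2) and (1.6).

For the weak type inequalities, let $\xi_1=\pm\frac12$ with equal probabilities. Let $\xi_2=\zeta\xi_1$, where $\zeta$ is independent of $\xi_1$ and takes the values $-1$ and $3$ with probabilities $\frac34$ and $\frac14$. Then
$$E|\xi_1+\xi_2|=\tfrac12,\qquad|\xi_1-\xi_2|=1.$$
Fix $0<\kappa<1$. Lemma 3.6 gives closed flows with $\|b\|_1/(na)\to\frac12$ and $m\{|b_*|>\kappa na\}\to1$. Taking $\lambda=\kappa na$ shows that the constants in (2.4) and (2.6) are at least $2\kappa$. $\square$

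**Proof of Corollary 2.1.** Suppose that $\mathbf O_p<\infty$ and that $v\in L^p(m)$ solves $\partial_tm+\operatorname{div}(vm)=0$. Then $b:=v+\nabla\rho/(2\rho)$ solves (1.2). Proposition 1.1 gives the first inequality in (2.7).

For the second, we may assume that its right hand side is finite. Take any solution $b\in L^p(m)$ of (1.2). By Theorem 2.2, $b_*$ exists. The field $(b+b_*)/2$ solves the continuity equation, and $(b-b_*)/2=\nabla\rho/(2\rho)$. Thus (1.6) implies
$$\mathbf C_p+\mathbf O_p\le\|b\|_p+\|b_*\|_p\le(K_p+1)\big\{\|b\|_p^p+V_p(P_1,P_0)\big\}^{1/p}.$$
Take the infimum over $b$ and use Proposition 1.1. The last assertion follows because, when $p<2$, finiteness of $\mathbf V_p$ implies that of $V_p(P_1,P_0)$ by Theorem 2.2(i). $\square$

**Proof of Corollary 2.2.** The constant family $P_t=\mu$ is a closed flow on $[0,1]$ with drift $b=\beta/2$. It has a density by Lemma 3.1. Apply Theorem 2.1(i), (ii), and note that $2b_*=\beta-2\nabla\rho/\rho$ and $|\nabla\rho/\rho|\le|b|+|b_*|$. $\square$

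## Appendix

We verify the known properties of Burkholder's functions that were used above (see [1, 9]). Write $s:=|x|+|y|$.

(i) The two expressions in (2.1) agree when $s=\lambda$, so $\Psi_\lambda$ is continuous. Since $\lambda^2-2\lambda|x|=(\lambda-|x|)^2-|x|^2$, comparison of $|y|$ with $\lambda-|x|$ gives
$$\Psi_\lambda(x,y)\le\lambda^2-2\lambda|x|\quad\text{for all }x,y,\tag{A.1}$$
$$\Psi_\lambda(x,y)\le|y|^2-|x|^2\quad\text{if }|x|\le\lambda.\tag{A.2}$$
Considering the cases $s<\lambda$ and $s\ge\lambda$ separately, we also obtain
$$\lambda^21_{\{s\ge\lambda\}}-2\lambda|x|\le\Psi_\lambda(x,y),\qquad|\Psi_\lambda(x,y)|\le2\min\{\lambda s,s^2\}.\tag{A.3}$$

(ii) By (4.8), $\Theta_\lambda(x,y)=\{(|y|-\lambda)^2-|x|^2\}1_{\{s\ge\lambda\}}$. Splitting the integrals at $\lambda=s$ gives, for $1<p<2$,
$$\int_0^\infty\lambda^{p-3}\Psi_\lambda\,d\lambda=s^{p-1}\Big(\frac sp-\frac{2|x|}{p-1}+\frac{|y|-|x|}{2-p}\Big)=\frac{2s^{p-1}(|y|-K_p|x|)}{p(2-p)},\tag{A.4}$$
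and, for $p>2$,
$$\int_0^\infty\lambda^{p-3}\Theta_\lambda\,d\lambda=s^{p-1}\Big(\frac sp-\frac{2|y|}{p-1}+\frac{|y|-|x|}{p-2}\Big)=\frac{2s^{p-1}(|y|-K_p|x|)}{p(p-1)(p-2)}.\tag{A.5}$$
The integrals of the absolute values are at most a constant times $s^p$. This justifies the use of Fubini's theorem in Section 4.

(iii) Let $p\ne2$, $K:=K_p$ and $A:=p\{K/(K+1)\}^{p-1}$. Then
$$|y|^p-K^p|x|^p\le A\,(|y|-K|x|)\,s^{p-1}.\tag{A.6}$$
By homogeneity, it suffices to show that
$$f(r):=A\{1-(K+1)r\}-(1-r)^p+K^pr^p\ge0\qquad(0\le r\le1).$$
At $r_0=1/(K+1)$ we have $f=f'=0$ and $f''>0$. Moreover $f''$ changes sign exactly once in $(0,1)$. So $f\ge0$ on the interval where it is convex, and it remains to check the outer endpoint of the interval where it is concave.

For $p>2$ this endpoint is $0$, and $f(0)=p(1-1/p)^{p-1}-1\ge0$ by Bernoulli's inequality. For $p<2$ it is $1$, and $f(1)\ge0$ is equivalent to $p^{2-p}(p-1)^{p-1}\le1$. This follows from the weighted arithmetic–geometric mean inequality, since $(2-p)p+(p-1)^2=1$.

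(iv) Suppose that $|x|\le1$. Then
$$\Theta_\lambda(x,y)\ge\{(|y|-\lambda)^2-1\}\,1_{\{\lambda\le|y|+1\}}.$$
Indeed, if $s\ge\lambda$, the indicator equals one and $|x|^2\le1$. If $s<\lambda$, the right hand side is nonpositive. For $0<\alpha<1$, integrate the right hand side against $e^{\alpha\lambda}d\lambda$ over $(-\infty,|y|+1]$, and subtract the integral over $(-\infty,0]$. This yields
$$\int_0^\infty e^{\alpha\lambda}\Theta_\lambda(x,y)\,d\lambda\ge\frac{2(1-\alpha)}{\alpha^3}e^{\alpha(|y|+1)}-\frac{|y|^2-1}\alpha-\frac{2|y|}{\alpha^2}-\frac2{\alpha^3}.\tag{A.7}$$
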